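\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rel}{\operatorname{rel}}

\begin{document}

\title{Entropy landscape of close solution-pairs and the exact freezing exponent in the binary perceptron problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairs of nearby solutions of the binary perceptron are counted rigorously, for $\pm1$ or Gaussian patterns, at every margin $\kappa$ and every constraint density below the capacity. Let $s(\kappa)$ be the entropy density of solutions and $N$ the number of weights. We prove that the entropy density of pairs at a small relative distance $d$ is $s(\kappa+\sqrt{2d/\pi})+d\ln(1/d)+O(d)$. This establishes the square-root singularity predicted by Huang, Wong and Kabashima, with strength $\lambda=-s'(\kappa)>0$. The same constant governs all smaller distances, down to a single flip. In particular, the fraction of non-isolated solutions, recently bounded above by $e^{-c\sqrt N}$ by Gong and Li, equals $\exp[-(\lambda\,\E|\xi|+o(1))\sqrt N]$, where $\xi$ is a pattern entry. The exponent for clusters of any fixed shape is $\lambda$ times the mean width of the shape. A typical non-isolated solution has a single close partner, at distance one for Gaussian patterns and at distance two for $\pm1$ patterns.
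\end{abstract}

\section{Introduction}

The binary perceptron asks for $N$ weights, each equal to $\pm1$, that classify $\alpha N$ random patterns correctly. Krauth and M\'ezard~\cite{KM} predicted its entropy and its capacity $\alpha_s\simeq0.833$. The capacity was confirmed in Refs.~\cite{DS,Hu} under numerical conditions, whose computer-assisted verification is reported in Ref.~\cite{Sh}. The replica symmetric (RS) entropy was proved at small $\alpha$~\cite{T00,BNSX}, and a variational formula for the free energy at positive temperature is now available at every $\alpha$~\cite{OA}.

To probe the geometry of the solution space, Huang, Wong and Kabashima~\cite{HWK} computed the entropy of solution-pairs at Hamming distance $dN$ by the replica method. In terms of the overlap $R=1-2d$, they found the slope $\alpha C_p(1-R)^{-1/2}+\frac12\ln(1-R)+O(1)$ with $C_p>0$. After integration, their prediction for the pair entropy reads
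\begin{equation}\label{pred}
s_{\rm rs}-2\alpha C_p\sqrt{2d}+d\ln(1/d)+O(d),
\end{equation}
where $s_{\rm rs}$ is the RS entropy of single solutions. They inferred that typical solutions are isolated; see also Ref.~\cite{HK}.

Isolation was first proved for the symmetric perceptron~\cite{PX,ALS}. Gong and Li~\cite{GL} recently proved it for the original model, and in fact for very general constraints and pattern distributions. They showed that, with high probability, at most a fraction $e^{-c\sqrt N}$ of the solutions have another solution within a small linear distance. Their method, based on the FKG inequality, gives upper bounds only, and they argue heuristically that $\sqrt N$ is the correct order. Rare connected clusters are known to exist at small density~\cite{ALS2}, and replica calculations relate such regions to solutions of large margin~\cite{Ba}. To our knowledge, neither the true frequency of non-isolated solutions nor the asymptotics of the pair landscape has been established.

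In this paper we determine both, at every density below the capacity. The central step is a comparison between partition functions. Requiring that a second solution exist after $k$ flips is equivalent, up to a factor $e^{O(k)}$, to raising the margin by an amount of order $\sqrt{k/N}$. For bounded $k$ this factor is bounded, while the effect to be measured is of size $e^{-\Theta(\sqrt N)}$. A convexity argument then shows that microscopic and macroscopic changes of the margin have the same linear response.

Several tools are borrowed. The lower tail estimate for one added pattern and the truncation of the partition function follow Talagrand~\cite{T99,T00} and the later works~\cite{Xu,NS}. Constraints are exchanged one at a time as in Lindeberg's method, and Lemma~\ref{lem:smooth} uses an interpolation argument of Landau--Kolmogorov type. The preprint~\cite{OA} enters the proofs of our theorems only through the existence and concavity of the limiting entropy.

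The model is set up in Sec.~\ref{sec:def}. In Sec.~\ref{sec:land} we state the results and deduce them from the comparison, which is proved in Sec.~\ref{sec:cav}. Section~\ref{sec:disc} discusses their scope. The properties of the limiting entropy are derived in Appendix~\ref{app}.

\section{Problem definition}\label{sec:def}

Let $P=\lfloor\alpha N\rfloor$. The patterns $\xi^1,\dots,\xi^P\in\mathbb R^N$ have independent entries, which are either all uniform on $\{\pm1\}$ (the \emph{binary case}) or all standard normal (the \emph{Gaussian case}). For a margin $\kappa\in\mathbb R$ put
\[
S(\kappa)=\{J\in\{\pm1\}^N:\ \xi^\mu\cdot J\ge\kappa\sqrt N\text{ for all }\mu\},\qquad Z(\kappa)=|S(\kappa)|.
\]
The model of Ref.~\cite{HWK} is the binary case with $\kappa=0$. The capacity $\alpha_s(\kappa)$ is the supremum of those $\alpha$ for which $\limsup_N\Prob(Z(\kappa)>0)>0$. We write $G$ for the standard normal density, $Dz=G(z)\,dz$ and $H(y)=\int_y^\infty Dz$. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$.

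\begin{proposition}\label{prop:s}
For every $\alpha>0$ and $\kappa$, the quantity $N^{-1}\ln(1+Z(\kappa))$ converges in probability to a number $s(\kappa)$, which is the same in both cases and is given by Eq.~\eqref{sformula}. The function $s$ is continuous and nonincreasing, and it is concave on $\{s>0\}$. It satisfies $s<\ln2$ and $s(-\infty)=\ln2$. If $\alpha<\alpha_s(\kappa)$, then $s(\kappa)>0$.
\end{proposition}

Write $S=S(\kappa)$ and $Z=Z(\kappa)$. The number of ordered solution-pairs at Hamming distance $k$ is
\[
Z_k=\#\{(J,J')\in S^2:\ d_H(J,J')=k\}.
\]
Let $x_1,x_2,\dots$ be independent copies of a pattern entry, and set $m_k=\E|x_1+\dots+x_k|$. This sequence is nondecreasing, with $\sqrt{k/3}\le m_k\le\sqrt k$ and $m_k/\sqrt k\to\sqrt{2/\pi}$. In the Gaussian case $m_k=\sqrt{2k/\pi}$. In the binary case $m_1=m_2=1$ and $m_3=3/2$.

A \emph{shape} is a set $\Gamma\subset\{\pm1\}^k$ containing $(1,\dots,1)$ and at least one other point. Its \emph{mean width} is
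\[
w(\Gamma)=\E\max_{a\in\Gamma}\sum_{i\le k}a_ix_i .
\]
A \emph{copy} of $\Gamma$ is the image of $\Gamma\times\{1\}^{N-k}$ under a permutation and sign changes of the coordinates. A \emph{cluster} is a connected component of $S$ under single flips.

\section{Distance landscape of close solution-pairs}\label{sec:land}

\subsection{Main results}

Fix $\kappa\in\mathbb R$ and $0<\alpha<\alpha_s(\kappa)$. All three theorems hold in both the binary and the Gaussian case.

\begin{theorem}[pair landscape]\label{thm:pair}
The entropy $s$ is differentiable at $\kappa$, and $\lambda=-s'(\kappa)$ is positive. There are $C,d_0>0$, depending only on $\alpha$ and $\kappa$, such that for every $d\in(0,d_0]$, w.h.p.,
\begin{equation}\label{macro}
\Big|\frac1N\ln Z_{\lfloor dN\rfloor}-s\big(\kappa+\sqrt{2d/\pi}\big)-d\ln\frac1d\Big|\le Cd
\end{equation}
and, simultaneously for all $1\le k\le dN$,
\begin{equation}\label{micro}
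\Big|\ln\frac{Z_k}{Z}+\lambda m_k\sqrt N\Big|\le Cd^{1/4}\sqrt{kN}.
\end{equation}
\end{theorem}

\begin{theorem}[freezing exponent]\label{thm:freeze}
Let $d_0>0$ be small enough, and let $Z_{\rm ni}$ count the solutions having another solution within distance $d_0N$. Then
\[
\frac1{\sqrt N}\ln\frac{Z_{\rm ni}}Z\longrightarrow-\lambda m_1\quad\text{in probability}.
\]
W.h.p.\ all but a vanishing fraction of these solutions have exactly one other solution within distance $d_0N$, and it lies at distance $1$ in the Gaussian case and at distance $2$ in the binary case. In the binary case the sequence $\ln[Z_2/(NZ_1)]$ is tight.
\end{theorem}

\begin{theorem}[cluster shapes]\label{thm:shape}
For a fixed shape $\Gamma$, let $n(\Gamma)$ be the number of its copies contained in $S$. Then
\[
\frac1{\sqrt N}\ln\frac{n(\Gamma)}Z\longrightarrow-\lambda\,w(\Gamma)\quad\text{in probability}.
\]
If $\Gamma$ is connected, the same limit holds for the number of clusters that are copies of $\Gamma$.
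\end{theorem}

To compare with Eq.~\eqref{pred}, we use the estimate
\begin{equation}\label{taylor}
-C|t|^{3/2}\le s(\kappa+t)-s(\kappa)+\lambda t\le0\qquad(|t|\text{ small}),
\end{equation}
proved in Sec.~\ref{sec:resp}. Together with Eq.~\eqref{macro} it gives, w.h.p.,
\begin{equation}\label{expansion}
-Cd^{3/4}\le\frac1N\ln Z_{\lfloor dN\rfloor}-\Big[s(\kappa)-\lambda\sqrt{2d/\pi}+d\ln\frac1d\Big]\le Cd .
\end{equation}
The left side improves to $-Cd$ wherever $s$ is twice differentiable. By concavity this covers almost every margin.

Suppose now that the infimum in Eq.~\eqref{sformula} is attained at a constant overlap $q$. This is the RS situation, which is known to hold at small $\alpha$~\cite{T00,BNSX}. As a function of the margin, the trial value at $q$ touches $s$ from above at $\kappa$. Hence the two derivatives agree:
\begin{equation}\label{lambdaRS}
\lambda=\frac{\alpha}{\sqrt{1-q}}\int Dz\,\frac{G(y)}{H(y)},\qquad y=\frac{\kappa-\sqrt q\,z}{\sqrt{1-q}} .
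\end{equation}
At $\kappa=0$ this is $2\sqrt\pi\,\alpha C_p$, so the coefficient in Eq.~\eqref{expansion} is exactly the one in Eq.~\eqref{pred}. The theorems themselves do not assume replica symmetry.

\subsection{Comparison with a raised margin}\label{sec:comp}

In this subsection $\alpha>0$, $\kappa\in\mathbb R$ and $\sigma\in(0,1/10)$ are arbitrary. We use the subgaussian norm $\|T\|_*=\sup_{r\ge1}r^{-1/2}\|T\|_r$, for which $\|x_1+\dots+x_k\|_*\le\sqrt k$. Choose the following data:
\begin{itemize}
\item an integer $k\ge0$ with $k+1\le\sigma N$, and a measurable function $\Delta(x_1,\dots,x_k)$, which in the binary case takes even integer values;
\item a number $K\in[\sqrt{k+1},\sqrt N]$ with $\|\Delta\|_*\le K$;
\item a positive multiple $L\le\sqrt N$ of $4$, and a number $\epsilon\in[-\min(1,\sigma/\alpha),1]$.
\end{itemize}
A \emph{configuration} is a pair $\omega=(\pi,J)$, where $\pi$ is a permutation of $\{1,\dots,N\}$ and $J\in\{\pm1\}^N$. Given a pattern $\xi$, put $x_i=\xi_{\pi(i)}J_{\pi(i)}$ and define four weights:
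\begin{align*}
W_0&=\mathbf1\{\xi\cdot J\ge\kappa\sqrt N\},&
W_1&=\mathbf1\{\xi\cdot J\ge\kappa\sqrt N+\Delta(x_1,\dots,x_k)\},\\
W_3&=\mathbf1\{\xi\cdot J\ge\kappa\sqrt N+L\},&
W_2&=(1-\epsilon)W_0+\epsilon W_3 .
\end{align*}
The partition functions to be compared are
\[
Z^\Delta=\frac1{N!}\sum_\omega\prod_\mu W_1(\omega,\xi^\mu),\qquad
Z^{\epsilon,L}=\frac1{N!}\sum_\omega\prod_\mu W_2(\omega,\xi^\mu).
\]
A hat means that $e^{4\sigma N}$ has been added, as in $\widehat Z^\Delta=Z^\Delta+e^{4\sigma N}$.

\begin{proposition}\label{prop:comp}
There are $\theta,C,N_0>0$, depending only on $\alpha,\kappa,\sigma$, such that for $N\ge N_0$ and all data as above,
\[
\E\big(\widehat Z^\Delta/\widehat Z^{\epsilon,L}\big)^{\pm\theta}\le e^{C\mathcal E},\qquad
\mathcal E=K^2+|\epsilon|L^2+\sqrt N\,|\E\Delta-\epsilon L| .
\]
\end{proposition}

By Markov's inequality, after enlarging $C$,
\begin{equation}\label{tail}
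\Prob\big(|\ln\widehat Z^\Delta-\ln\widehat Z^{\epsilon,L}|>C\mathcal E+y\big)\le2e^{-\theta y}\qquad(y\ge0).
\end{equation}

The link with geometry is as follows. For a shape $\Gamma$ and $a\in\Gamma$, let $J^a$ be obtained from $J$ by multiplying $J_{\pi(i)}$ by $a_i$ for $i\le k$. Then $\xi\cdot J^a=\xi\cdot J-\sum_i(1-a_i)x_i$. So for
\begin{equation}\label{Delta}
\Delta=\max_{a\in\Gamma}\sum_{i\le k}(1-a_i)x_i ,
\end{equation}
the weight $W_1$ indicates that the whole copy $\{J^a\}$ satisfies the constraint. By symmetry $\E\Delta=w(\Gamma)$. Each copy arises from at least $(N-k)!$ and at most $|\Gamma|\,N!$ configurations, whence
\begin{equation}\label{copies}
N^{-k}n(\Gamma)\le Z^\Delta\le|\Gamma|\,n(\Gamma).
\end{equation}
For the shape made of two opposite points of $\{\pm1\}^k$ we have
\begin{equation}\label{pairs}
\Delta=2(x_1+\dots+x_k)_+,\qquad\E\Delta=m_k,\qquad Z_k=\binom Nk Z^\Delta,
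\end{equation}
and we may take $K=2\sqrt k$.

\subsection{Response of the entropy to the margin}\label{sec:resp}

For the rest of Sec.~\ref{sec:land} we have $\alpha<\alpha_s(\kappa)$ and take $\sigma=s(\kappa)/10$. Implied constants depend only on $\alpha$ and $\kappa$, and $\eta_0$ is a small constant of the same kind. A hat on a quantity exceeding $e^{5\sigma N}$ changes its logarithm by $o(1)$, so it can be dropped.

Suppose that $L/\sqrt N\to\eta\in(0,\eta_0]$ and $\epsilon L/\sqrt N\to t\ne0$, so that $|t|\le\eta$. With $k=0$ there is a constant $\Delta=t\sqrt N+O(1)$ for which $Z^\Delta=Z(\kappa+t)$. In the binary case it is the difference between $(\kappa+t)\sqrt N$ and $\kappa\sqrt N$ after both are rounded up to $N+2\mathbb Z$. With $K=1+|\Delta|$ we get $\mathcal E\le(2|t|\eta+o(1))N$. Proposition~\ref{prop:s} and Eq.~\eqref{tail} with $y=\sqrt N$ then give, w.h.p.,
\begin{equation}\label{soft}
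\frac1N\ln Z^{\epsilon,L}=s(\kappa+t)+O(|t|\eta)\ge8\sigma .
\end{equation}
The last inequality holds for small $\eta_0$ by continuity of $s$, and it justifies dropping the hats.

Now fix $\eta\in(0,\eta_0]$ and take $L=4\lfloor\eta\sqrt N/4\rfloor$. For $J\in S$ let $n_L(J)$ count the patterns with $\xi^\mu\cdot J<\kappa\sqrt N+L$. On the event $Z>0$ the function
\[
\Lambda(\beta)=\frac1N\ln\frac{Z^{1-e^{-\beta},L}}{Z}=\frac1N\ln\Big(\frac1Z\sum_{J\in S}e^{-\beta n_L(J)}\Big)
\]
is convex and nonincreasing, with $\Lambda(0)=0$. Apply Eq.~\eqref{soft} at $\beta=\pm\eta$, where $t=\pm\eta^2+O(\eta^3)$. Being concave, $s$ is Lipschitz near $\kappa$, so w.h.p.
\begin{equation}\label{ends}
\Lambda(\pm\eta)=s(\kappa\pm\eta^2)-s(\kappa)+O(\eta^3).
\end{equation}

Let $-\lambda$ be any supergradient of $s$ at $\kappa$. The two deterministic numbers $s(\kappa\pm\eta^2)-s(\kappa)\pm\lambda\eta^2$ are nonpositive. Their sum is at least $-C\eta^3$, by Eq.~\eqref{ends} and the inequality $\Lambda(\eta)+\Lambda(-\eta)\ge0$. This proves Eq.~\eqref{taylor}, and hence differentiability. Moreover $\lambda>0$, since otherwise concavity would give $\ln2=s(-\infty)\le s(\kappa)$.

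We now have $\Lambda(\pm\eta)=\mp\lambda\eta^2+O(\eta^3)$ w.h.p. For $0<\beta\le\eta$, convexity places $\Lambda(\beta)/\beta$ between $-\Lambda(-\eta)/\eta$ and $\Lambda(\eta)/\eta$. There is therefore an event $\Omega_\eta$ of probability $1-o(1)$ on which
\begin{equation}\label{linear}
\Lambda(\beta)=-\beta\eta\,(\lambda+O(\eta)),\qquad Z^{1-e^{-\beta},L}\ge e^{8\sigma N}\qquad\text{for all }0\le\beta\le\eta .
\end{equation}
The point of Eq.~\eqref{linear} is that $\beta$ may tend to zero with $N$.

Take any $\Delta$ with $K\le\eta\sqrt N$ and $0<w\le\eta^2\sqrt N/4$, where $w=\E\Delta$. Put $\epsilon=w/L\le\eta/2$. Then $\mathcal E\le K^2+\eta w\sqrt N$, and $\beta=-\ln(1-\epsilon)=\epsilon(1+O(\eta))$ is at most $\eta$. We use Eq.~\eqref{tail} with $y=\eta w\sqrt N$, noting that $C\mathcal E+y\le\sigma N$ for small $\eta_0$. On $\Omega_\eta$, outside an event of probability at most $2e^{-\theta\eta w\sqrt N}$, we obtain
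\begin{equation}\label{law}
\ln\frac{Z^\Delta}Z=-\lambda w\sqrt N+O\big(\eta w\sqrt N+K^2\big).
\end{equation}

\subsection{Counting pairs and clusters}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
The assertions on $s'(\kappa)$ were proved above. Take $\Delta$ from Eq.~\eqref{pairs}.

For Eq.~\eqref{macro}, let $k=\lfloor dN\rfloor$, $L=4\lceil m_k/4\rceil$ and $\epsilon=m_k/L$. Then $\mathcal E\le Ck$, and Eq.~\eqref{soft} applies with $t=\eta=\sqrt{2d/\pi}$. By Eq.~\eqref{tail} with $y=k$, w.h.p.
\[
N^{-1}\ln Z^\Delta=s\big(\kappa+\sqrt{2d/\pi}\big)+O(d).
\]
It remains to add $N^{-1}\ln\binom Nk=d\ln(1/d)+O(d)$.

For Eq.~\eqref{micro}, apply Eq.~\eqref{law} with $\eta=2d^{1/4}$ to each $k\le dN$. The exceptional probabilities sum to $o(1)$. The three terms $\eta m_k\sqrt N$, $K^2=4k$ and $\ln\binom Nk\le k\ln(eN/k)$ are each at most $Cd^{1/4}\sqrt{kN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
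Take $\Delta$ from Eq.~\eqref{Delta}, with $K$ independent of $N$. Equations~\eqref{copies} and~\eqref{law}, with $\eta$ arbitrarily small, give the first claim.

Padding a shape with coordinates equal to $1$ leaves its mean width unchanged. Adding a new point $a$ increases the mean width strictly, because $a$ is the unique maximizer when $x$ is equal or close to $a$. Fix an integer $r\ge1$. If a copy of $\Gamma$ in $S$ has a further solution within distance $r$, then adding that solution gives a copy of one of finitely many strictly wider shapes in $\{\pm1\}^{k+r}$. Each such larger copy arises from at most $|\Gamma|+1$ copies of $\Gamma$. Applying the first claim to the wider shapes, we find that
\begin{equation}\label{alone}
\begin{gathered}
\text{w.h.p.\ all but a fraction $o(1)$ of the copies of $\Gamma$ in $S$}\\
\text{have no further solution within distance $r$.}
\end{gathered}
\end{equation}
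The case $r=1$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
For fixed $k$, Theorem~\ref{thm:shape} gives $N^{-1/2}\ln(Z_k/Z)\to-\lambda m_k$ in probability. In the binary case $m_1=m_2=1$. So for both $k=1$ and $k=2$, Eq.~\eqref{tail} applies with $L=4$, $\epsilon=1/4$ and $\mathcal E=O(1)$. It compares $Z_1/N$ and $Z_2/\binom N2$, which w.h.p.\ exceed $e^{5\sigma N}$, with the same quantity $\widehat Z^{1/4,4}$. Hence $\ln[Z_2/(NZ_1)]$ is tight.

Choose $d_0$ so that $Cd_0^{1/4}\le\lambda/4$ in Eq.~\eqref{micro}. Since $m_k\ge\sqrt{k/3}$, w.h.p.\ $Z_k/Z\le e^{-5\lambda\sqrt N/4}$ for all $25\le k\le d_0N$. Let $k_*=1$ in the Gaussian case and $k_*=2$ in the binary case. Then $m_k>m_{k_*}$ for $k>k_*$, and $m_{k_*}=m_1\le1$. It follows that w.h.p.
\[
Z_{\rm ni}\le\sum_{1\le k\le d_0N}Z_k=(1+o(1))Z_{k_*}.
\]
By Eq.~\eqref{alone} with $r=k_*$, almost all pairs at distance $k_*$ are disjoint from every other such pair. Thus $(1-o(1))Z_{k_*}$ distinct solutions have a partner at distance $k_*$, and $Z_{\rm ni}=(1+o(1))Z_{k_*}$. These partners account for all but $o(Z_{k_*})$ of the ordered pairs within distance $d_0N$. So only $o(Z_{\rm ni})$ solutions have any other partner.
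\end{proof}

\section{Cavity computation for a single pattern}\label{sec:cav}

This section proves Proposition~\ref{prop:comp}, without using Proposition~\ref{prop:s}. Constants $c,C$ depend only on $\alpha,\kappa,\sigma$, and $N$ is large.

The letter $X$ denotes a random variable $X\ge1$, possibly different at each occurrence, with $\|X\|_r\le C_r$ for every $r<\infty$. The constants $C_r$ depend only on $r,\alpha,\kappa,\sigma$. The same convention applies to families $X_b$, uniformly in $b$. Sums, products and fixed powers of such variables are again of this kind.

Let $I\subset\{1,\dots,N\}$. Call a probability measure $\rho$ on $\{\pm1\}^I$ \emph{diffuse} if its atoms are at most $e^{-\sigma N}$ and the parity $\prod_iy_i$ is constant on its support. For a single pattern $\xi$ put
\[
F(t)=\rho\{y:\ \xi_I\cdot y\ge t\sqrt N\}.
\]
Choose $c_0>0$ so that Hamming balls of radius $c_0N$ contain at most $e^{\sigma N/2}$ points. Every diffuse $\rho$ then satisfies
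\begin{equation}\label{sep}
\rho^{\otimes2}\{d_H(y,y')\le c_0N\}\le e^{-\sigma N/2}.
\end{equation}

\subsection{Lower tail of the surviving fraction}

We use two standard facts, valid for both pattern distributions. The first is Sudakov minoration~\cite{TB}: if $m$ vectors $t^l$ have mutual Euclidean distances at least $a$ and sup norms at most $b$, then
\[
\E\max_l\xi\cdot t^l\ge c\min\big(a\sqrt{\ln m},\,a^2/b\big).
\]
The second is concentration~\cite{Le}: a convex $1$-Lipschitz function of $\xi$ falls $u$ below its mean with probability at most $Ce^{-cu^2}$. The following argument is essentially Talagrand's~\cite{T99}.

\begin{lemma}\label{lem:tail}
There is $\gamma\in(0,1]$ such that, for every diffuse $\rho$ and every $T$ independent of $\xi_I$ with $\|T\|_*\le|\kappa|+2$,
\[
\E\big(F(T)+2^{-N-1}\big)^{-\gamma}\le C .
\]
\end{lemma}

\begin{proof}
Let $2\le m\le e^{\sigma N/6}$, and sample $y^1,\dots,y^m$ independently from $\rho$. By Eq.~\eqref{sep}, their mutual distances exceed $c_0N$ except with probability $1/m$. For such a sample, $\max_l\xi_I\cdot y^l/\sqrt N$ has mean at least $2t_m$, where $t_m=c_1\sqrt{\ln m}$ and $c_1>0$ is a constant. It is therefore below $t_m$ with probability at most $Cm^{-c}$.

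Averaging over the sample gives $\E(1-F(t_m))^m\le Cm^{-c}$. Also $(1-1/m)^m\ge1/4$ and $\Prob(T>t_m)\le Cm^{-c}$. Hence $\Prob(F(T)\le1/m)\le Cm^{-c_2}$ for some $c_2>0$. For $\gamma\le c_2/2$, integrating this tail bounds the expectation by $C+C2^{\gamma N}e^{-c_2\sigma N/6}$. This is bounded if also $\gamma\le c_2\sigma/6$.
\end{proof}

We now fix the exponents
\[
\theta=\gamma^2/16,\qquad p=8/\gamma,\qquad j=\lceil2/\theta\rceil ,
\]
so that $2p\theta=\gamma$ and $j\theta\ge2$.

\subsection{Smoothness of the surviving fraction}

Put $h=4/\sqrt N$. In the binary case, the parity condition forces all values $\xi_I\cdot y/\sqrt N$ on the support of $\rho$ into one coset of $h\mathbb Z$, which depends on $\xi_I$. Let $[t]$ be the least point of this coset that is at least $t$. In the Gaussian case let $[t]=t$.

The next lemma is a Taylor expansion whose error is almost proportional to $F$ itself. This is what later allows us to divide by $F$, although only a small negative moment is available.

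\begin{lemma}\label{lem:smooth}
For diffuse $\rho$ there are a function $f$, determined by $\xi_I$, and a variable $X$ with the following property. For all real $t,t'$ and all $u\ge\max(N^{-1/2},\,t-t')$,
\begin{align*}
|f(t)|&\le X\,(F(t)+u^j)^{1-1/j},\\
\big|F(t')-F(t)+f(t)([t']-[t])\big|&\le X\,(|t'-t|+h)^2\,(F(t)+u^j)^{1-2/j}.
\end{align*}
\end{lemma}

\begin{proof}
We first construct a smooth function $\tilde F$ with
\begin{equation}\label{interp}
\sup_t|F(t)-\tilde F([t])|\le Xh^j,\qquad\sup_t|\tilde F^{(j)}(t)|\le X .
\end{equation}
Let $\chi(z)=\sum_y\rho(y)e^{\mathrm iz\xi_I\cdot y/\sqrt N}$, and let $\varphi$ be the characteristic function of a pattern entry. By Eq.~\eqref{sep},
\[
\E|\chi(z)|^2=\sum_{y,y'}\rho(y)\rho(y')\,\varphi(2z/\sqrt N)^{d_H(y,y')}\le e^{-cz^2}+e^{-\sigma N/2}.
\]
This holds for all $z$ in the Gaussian case and for $|z|\le\pi/h$ in the binary case. Since $|\chi|\le1$, in the same range
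\begin{equation}\label{chi}
\|\chi(z)\|_r\le e^{-cz^2/r}+e^{-\sigma N/(2r)}\qquad(r\ge2).
\end{equation}

In the binary case put $t_0=[0]$ and
\[
\tilde F(t)=F(t_0)+\frac h{2\pi}\int_{-\pi/h}^{\pi/h}\chi(z)\,\frac{e^{-\mathrm izt}-e^{-\mathrm izt_0}}{1-e^{-\mathrm izh}}\,dz .
\]
For $t$ in the coset, Fourier inversion gives $\tilde F(t)-\tilde F(t+h)=F(t)-F(t+h)$. Hence $F(t)=\tilde F([t])$ for all $t$. As $|1-e^{-\mathrm izh}|\ge2h|z|/\pi$, we have $|\tilde F^{(j)}|\le\int_{|z|\le\pi/h}|z|^{j-1}|\chi(z)|\,dz$. Equation~\eqref{chi} and Minkowski's inequality bound every moment of this integral.

In the Gaussian case put $\tilde F(t)=\int Dz\,F(t+h^jz)$. Then $-\tilde F'$ is a density with Fourier transform $\chi(z)e^{-h^{2j}z^2/2}$. Since $h^{-j}$ is polynomial in $N$, Eq.~\eqref{chi} gives $\sup|\tilde F'|+\sup|\tilde F^{(j)}|\le X$. The decrease of $F$ over any interval of length $h^j$ is at most $Ch^j\sup|\tilde F'|$. Therefore $|F-\tilde F|\le Xh^j$, which completes Eq.~\eqref{interp}.

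Now fix $t$, let $a=(F(t)+h^j)^{1/j}\ge h$, and choose $a'\in[a,2a]\cap h\mathbb Z$. Because $F$ is nonnegative and nonincreasing, $|\tilde F([t]+la')|\le Xa^j$ for $l=0,\dots,j-1$. By Eq.~\eqref{interp}, the Taylor polynomial of degree $j-1$ of $\tilde F$ at $[t]$ obeys a bound of the same form at these $j$ points. Lagrange interpolation bounds its coefficients:
\[
|\tilde F^{(i)}([t])|\le Xa^{j-i}\qquad(1\le i<j),
\]
with the same $X$ for all $t$. Taking $f(t)=-\tilde F'([t])$ gives the first claim.

Let $\tau=|t'-t|+h\ge|[t']-[t]|$. By Taylor's formula, the left side of the second claim is at most $X\tau^2(a+\tau)^{j-2}$. This suffices if $\tau\le a$. It also suffices if $t'\le t$, since then $\tau\le5u$. In the remaining case $t'>t$ and $\tau>a$, monotonicity bounds the left side by $F(t)+|f(t)|\tau\le X\tau^2a^{j-2}$.
\end{proof}

From now on $\delta=K/\sqrt N\in[N^{-1/2},1]$ and $\eta=L/\sqrt N\le1$. Suppose that $t,t'$ are random and $|t-t'|\le\delta X$. Using Lemma~\ref{lem:smooth} with $u=\delta X$, and the bounds $\delta\le(F+\delta^j)^{1/j}\le2$, we get
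\begin{equation}\label{lip}
|F(t')-F(t)|\le\delta X\,(F(t)+\delta^j)^{1-\theta},\qquad F(t')+\delta^j\le X\,(F(t)+\delta^j).
\end{equation}

\subsection{Expansion of the cavity averages}

Adjoin to the configurations an extra state $\partial$, on which every $W_i$ equals one. A \emph{cavity measure} is a deterministic probability measure of the form
\[
\nu(\partial)\propto e^{4\sigma N},\qquad\nu(\omega)\propto M(\omega)/N!,\qquad0\le M(\omega)\le e^{\sigma N}.
\]
Let $A_i$ be the $\nu$-average of $W_i$. It is a function of the pattern $\xi$, and $2^{-N-1}\le\nu(\partial)\le A_i\le2$. Put $Q=A_0+\delta^j$.

Given sets $B(\pi)$ of $k+1$ coordinates, divide the configurations into classes by fixing $\pi$, the restriction $J_{B(\pi)}$ and the parity $\prod_iJ_i$. Call a class \emph{heavy} if the sum of $M$ over it is at least $e^{2\sigma N}$. The other classes have total mass at most
\begin{equation}\label{light}
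2^{k+2}e^{-2\sigma N}\le2e^{-\sigma N}\le\delta^j\le\delta^2Q^{1-\theta}.
\end{equation}

Sums over $b$ will run over heavy classes. Let $\nu_b$ be the mass of $b$ and $B_b$ its coordinate set. Conditioned on $b$, the law of $J$ outside $B_b$ is diffuse. Let $F_b$ be the associated function, and let $f_b$ be the value $f(\kappa)$ from Lemma~\ref{lem:smooth}. Both depend only on the entries of $\xi$ outside $B_b$. Put
\[
v_b=\xi_{B_b}\cdot J_{B_b}/\sqrt N,\qquad Q_b=F_b(\kappa-v_b)+\delta^j .
\]
Then $\|v_b\|_*\le\delta$ and $\sum_b\nu_bQ_b\le Q$. H\"older's inequality gives
\begin{equation}\label{holder}
\sum_b\nu_bX_bQ_b^{1-\theta}\le\Big(\sum_b\nu_bX_b^{1/\theta}\Big)^\theta Q^{1-\theta}\le XQ^{1-\theta}.
\end{equation}
Finally let $\rel(x,y)=|x-y|/\max(x,y)=1-e^{-|\ln x-\ln y|}$, which is a metric on $(0,\infty)$.

\begin{lemma}\label{lem:cav}
Every cavity measure has the following properties.
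\begin{enumerate}
\item[(i)] $\E A_i^{-\gamma}\le C$ for $0\le i\le3$.
\item[(ii)] Take $B(\pi)=\{\pi(1),\dots,\pi(k+1)\}$. Then $|f_b|\le X_bQ_b^{1-\theta}$ and
\begin{align*}
\Big|A_1-A_0+\sum_b\nu_bf_bU_b\Big|&\le\delta^2XQ^{1-\theta},\\
\Big|A_2-A_0+\epsilon\eta\sum_b\nu_bf_b\Big|&\le(\delta^2+|\epsilon|\eta^2)XQ^{1-\theta},
\end{align*}
for variables $U_b$ with $|U_b|\le\delta X_b$ and $\E[U_b\mid\xi_{B_b^c}]=\E\Delta/\sqrt N$.
\item[(iii)] Fix a set $B$ of $k+1$ coordinates, and let a prime indicate that the entries of $\xi$ in $B$ have been resampled independently. Then $|Q-Q'|\le\delta X(Q')^{1-\theta}$, and $\|\rel(A_i,A_i')\|_p\le C\delta$ for $0\le i\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the sets $B(\pi)$ of (ii). On a class $b$, the function $\Delta$ takes a single value $\Delta_b$, determined by $\xi_{B_b}$. The class contributes $\nu_bF_b(T_{b,i})$ to $A_i$ for $i=0,1,3$, where
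\[
T_{b,0}=\kappa-v_b,\qquad T_{b,1}=T_{b,0}+\Delta_b/\sqrt N,\qquad T_{b,3}=T_{b,0}+\eta .
\]

(i) For these $i$ we have
\[
2A_i\ge\nu(\partial)+\sum_b\nu_b\big(F_b(T_{b,i})+2^{-N-1}\big),
\]
and the masses on the right sum to at least $1/2$. Jensen's inequality and Lemma~\ref{lem:tail} give the bound. For $i=2$ use $A_2\ge A_3$.

(ii) Apply Lemma~\ref{lem:smooth} with $t=\kappa$, $t'=T_{b,i}$ and $u=\delta+|v_b|+|\Delta_b|/\sqrt N\le\delta X_b$. By Eq.~\eqref{lip}, $F_b(\kappa)+u^j\le X_bQ_b$. Subtract the expansion for $i=0$ from the other two, and sum over classes using Eqs.~\eqref{light} and~\eqref{holder}. This gives the first inequality with $U_b=[T_{b,1}]-[T_{b,0}]$. It gives the second because $A_2-A_0=\epsilon(A_3-A_0)$ and $[T_{b,3}]-[T_{b,0}]=\eta$, as $\eta\in h\mathbb Z$.

Clearly $|U_b|\le|\Delta_b|/\sqrt N+h\le\delta X_b$. In the Gaussian case $U_b=\Delta_b/\sqrt N$, which has the stated conditional mean. In the binary case, condition on everything except $x_{k+1}$, which enters $v_b$ but not $\Delta_b$. Averaging over $x_{k+1}$ replaces the rounding by
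\[
\psi(t)=\tfrac12\big([t-h/4]+[t+h/4]\big),
\]
which satisfies $\psi(t+h/2)=\psi(t)+h/2$. Since $\Delta_b/\sqrt N\in(h/2)\mathbb Z$, the average of $U_b$ over $x_{k+1}$ is exactly $\Delta_b/\sqrt N$. Averaging over $x_1,\dots,x_k$ finishes (ii).

(iii) Now form the classes with $B(\pi)=B$ for every $\pi$. Resampling changes $v_b$ and leaves $F_b$ unchanged. Equations~\eqref{lip}, \eqref{light} and~\eqref{holder} give $|A_0'-A_0|\le\delta XQ^{1-\theta}$. Exchanging the two samples gives the first claim.

Observe that, for positive $x$ and $A$,
\begin{equation}\label{relbound}
|x-A|\le\delta X(A+\delta^j)^{1-\theta}\quad\Longrightarrow\quad\rel(x,A)\le2\delta XA^{-\theta}.
\end{equation}
Indeed, if $A\ge\delta^j$ we divide by $A$, and otherwise the right side exceeds one. By (i), $\|A_i^{-\theta}\|_{2p}\le C$. Thus Eq.~\eqref{relbound} settles $i=0$, and the same argument at margin $\kappa+\eta$ settles $i=3$.

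By (ii) and Eq.~\eqref{holder}, $|A_1-A_0|\le\delta XQ^{1-\theta}$. So $\|\rel(A_1,A_0)\|_p\le C\delta$, and the triangle inequality settles $i=1$. Finally, for either sign of $\epsilon$ we have $(1-\epsilon)A_0\le2A_2$ and $|\epsilon|A_3\le A_2$. Hence $\rel(A_2,A_2')\le2\rel(A_0,A_0')+\rel(A_3,A_3')$.
\end{proof}

\subsection{Exchanging the constraints}

\begin{lemma}\label{lem:swap}
Let $A_i$ and $\tilde A_i$ be the averages under any two cavity measures, and let $Y$ be either $\tilde A_1^{-\theta}$ or $\tilde A_2^{-\theta}$. Then
\[
\big|\ln\E[YA_1^\theta]-\ln\E[YA_2^\theta]\big|\le C\mathcal E/N .
\]
\end{lemma}

\begin{proof}
We have $Y\ge1/2$, $\|Y\|_{2p}\le C$ and $\E A_i^\theta\ge1/\E A_i^{-\theta}\ge c$. Both expectations are thus bounded below, and it suffices to bound their difference.

Replacing $A_i^\theta$ by $(A_i+\delta^j)^\theta$ changes it by at most $\delta^{j\theta}\le\delta^2$. Since $|(1+x)^\theta-1-\theta x|\le Cx^2$ for all $x\ge-1$,
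\[
\big|(A_i+\delta^j)^\theta-Q^\theta-\theta Q^{\theta-1}(A_i-A_0)\big|\le CQ^{\theta-2}(A_i-A_0)^2 .
\]
For $i=1,2$, Lemma~\ref{lem:cav}(ii) and Eq.~\eqref{holder} bound the right side by $(\delta^2+|\epsilon|\eta^2)XQ^{-\theta}$. Here $\delta^2+|\epsilon|\eta^2\le\mathcal E/N$ and $\E[YXQ^{-\theta}]\le C$. Inserting the expansions of Lemma~\ref{lem:cav}(ii), we get
\[
\E[Y(A_1^\theta-A_2^\theta)]=-\theta\sum_b\nu_b\,\E\big[YQ^{\theta-1}f_b(U_b-\epsilon\eta)\big]+O(\mathcal E/N).
\]
By Eq.~\eqref{holder}, replacing $\epsilon\eta$ by $\E\Delta/\sqrt N$ costs at most $C|\epsilon L-\E\Delta|/\sqrt N\le C\mathcal E/N$. With $\bar U_b=U_b-\E\Delta/\sqrt N$, it remains to show that
\begin{equation}\label{cancel}
\Big|\sum_b\nu_b\,\E\big[YQ^{\theta-1}f_b\bar U_b\big]\Big|\le C\delta^2 .
\end{equation}

Let $Y^{(b)}$ and $Q^{(b)}$ be obtained by resampling the entries in $B_b$. Neither they nor $f_b$ involve the original $\xi_{B_b}$, and $\bar U_b$ averages to zero over those entries. Therefore
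\[
\E\big[Y^{(b)}(Q^{(b)})^{\theta-1}f_b\bar U_b\big]=0 .
\]
Since $|1-x^{1-\theta}|\le|1-x|$ for $x>0$,
\[
\big|YQ^{\theta-1}-Y^{(b)}(Q^{(b)})^{\theta-1}\big|\le Q^{\theta-1}V_b,\qquad
V_b=|Y-Y^{(b)}|+Y^{(b)}\Big|1-\frac Q{Q^{(b)}}\Big| .
\]
If $Y=\tilde A_i^{-\theta}$, the first term of $V_b$ is at most $(Y+Y^{(b)})\rel(\tilde A_i,\tilde A_i^{(b)})$. By Lemma~\ref{lem:cav}(iii), the second is at most $\delta XY^{(b)}(Q^{(b)})^{-\theta}$. Parts (i) and (iii) of that lemma now give $\|V_b\|_{p/2}\le C\delta$. As $2/\gamma=p/4$, it follows that $\|X_bV_b\|_{2/\gamma}\le C\delta$.

Also $|f_b\bar U_b|\le\delta X_bQ_b^{1-\gamma/2}$, because $\theta\le\gamma/2$ and $Q_b\le2$. By H\"older's inequality in $b$, followed by the Cauchy--Schwarz and Jensen inequalities, the left side of Eq.~\eqref{cancel} is at most
\[
C\delta\,\E\Big[Q^{-\gamma/2}\Big(\sum_b\nu_b(X_bV_b)^{2/\gamma}\Big)^{\gamma/2}\Big]
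\le C\delta\,(\E Q^{-\gamma})^{1/2}\max_b\|X_bV_b\|_{2/\gamma}\le C\delta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
For $0\le n\le P$ let
\[
\mathcal Z_n=e^{4\sigma N}+\frac1{N!}\sum_\omega\prod_{\mu\le n}W_1(\omega,\xi^\mu)\prod_{\mu>n}W_2(\omega,\xi^\mu),
\]
so that $\mathcal Z_0=\widehat Z^{\epsilon,L}$ and $\mathcal Z_P=\widehat Z^\Delta$. Any product of at most $P$ weights is bounded by $(1+\sigma/\alpha)^P\le e^{\sigma N}$. Hence deleting one pattern from $\mathcal Z_n$, and conditioning on the others, defines a cavity measure.

Fix $m\in\{0,P\}$ and $1\le n\le P$, and condition on all patterns except $\xi^n$. Then $\mathcal Z_n=aA_1$ and $\mathcal Z_{n-1}=aA_2$, with the same constant $a$ and the same cavity measure. Likewise $\mathcal Z_m^{-\theta}$ is a constant times a variable $Y$ as in Lemma~\ref{lem:swap}. Applying that lemma and averaging over the other patterns, we find that $\E(\mathcal Z_n/\mathcal Z_m)^\theta$ and $\E(\mathcal Z_{n-1}/\mathcal Z_m)^\theta$ differ by a factor at most $e^{C\mathcal E/N}$. Start from $\E(\mathcal Z_m/\mathcal Z_m)^\theta=1$ and take $P\le\alpha N$ steps. The two choices of $m$ give the two signs.
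\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

Below the capacity, the short-range structure of the solution space is controlled by one number, the entropy $\lambda$ lost per unit of margin. To leading order, a small group of solutions costs as much as a single solution whose margin is raised by the mean width of the group divided by $\sqrt N$. At linear distances this gives the singularity predicted in Ref.~\cite{HWK}. At bounded distances it shows that the order $\sqrt N$ in Ref.~\cite{GL} is correct, and it supplies the constant.

The leading behaviour at linear distances is the same for both pattern distributions, but the microscopic structure differs. Besides the different partner distances in Theorem~\ref{thm:freeze}, consider a cluster made of one solution and $k$ of its neighbours. Its mean width is $2\E\max(0,x_1,\dots,x_k)$. This equals $2(1-2^{-k})<2$ for $\pm1$ patterns, whereas it grows like $2\sqrt{2\ln k}$ for Gaussian patterns.

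The results have some limits. They concern half-space constraints and two pattern distributions, while the upper bound of Ref.~\cite{GL} is more general in both respects. They describe the pair entropy near $d=0$, and say nothing about its pointwise derivative or about large $d$. At general density, $\lambda$ is determined by the variational formula~\eqref{sformula}, and the closed form~\eqref{lambdaRS} is claimed only where replica symmetry holds. Finally, Eq.~\eqref{macro} has error $O(d)$ at every margin, but its linearized form~\eqref{expansion} has been shown to have two-sided error $O(d)$ only where $s$ is twice differentiable.

\appendix
\section{Derivation of the entropy and its concavity}\label{app}

We prove Proposition~\ref{prop:s}. The concentration and universality parts are known~\cite{NS}, and we include the short arguments for completeness.

\paragraph{The cited formula.}
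A step path $q$ takes values $0\le q_0\le\dots\le q_{m-1}<1$ on the intervals of a partition $0=\zeta_0<\dots<\zeta_m=1$. Put $q_{-1}=0$ and $q_m=1$. Starting from $g_m=g$, define
\[
g_{i-1}(x)=\frac1{\zeta_i}\ln\int Dz\,\exp\big[\zeta_i\,g_i(x+\sqrt{q_i-q_{i-1}}\,z)\big],
\]
with a plain Gaussian average when $i=0$, and let $V_g(q)=g_{-1}(0)$. For a nonnegative nondecreasing step function $\hat q$, define $\ell(\hat q)$ by the same recursion with the increments of $\hat q$, started at level $m-1$ from $\ln\cosh x-\hat q_{m-1}/2$. Set
\[
\Sigma(q)=\sup_{\hat q}\Big\{\ell(\hat q)+\frac12\int_0^1\hat q(\zeta)q(\zeta)\,d\zeta\Big\}.
\]
For a function $\phi\ge0$ write $Z[\phi]=\sum_J\prod_\mu\phi(\xi^\mu\cdot J/\sqrt N)$. The main theorem of Ref.~\cite{OA} states that, for Gaussian patterns, every $\alpha>0$ and every bounded Borel $g$,
\begin{equation}\label{OAformula}
\frac1N\ln Z[e^g]\longrightarrow\ln2+\inf_q\{\alpha V_g(q)+\Sigma(q)\}
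\end{equation}
in expectation and in probability. The infimum there runs over all nondecreasing paths in $[0,1]$, to which $V_g$ extends $L^1$-continuously. Since $\Sigma$ is nondecreasing in $q$, approximation from below shows that our step paths give the same infimum.

For constant paths related by $q=\int Dz\tanh^2(\sqrt{\hat q}\,z)$, one has $\Sigma(q)=\ell(\hat q)+\hat qq/2$~\cite[Sec.~3]{OA}. So the RS entropy is a trial value of the functional in Eq.~\eqref{sformula} below. This remark is used only for Eq.~\eqref{lambdaRS}.

If $g$ also has three bounded derivatives, Eq.~\eqref{OAformula} holds in the binary case as well. Indeed, the third derivative of $\ln Z[e^g]$ in one pattern entry is $O(N^{-3/2})$. Replacing the entries one by one therefore changes $\E\ln Z[e^g]$ by $O(\sqrt N)$. Concentration follows because each pattern changes $\ln Z[e^g]$ by a bounded amount.

\paragraph{Passage to hard constraints.}
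Fix $\sigma\in(0,1/10)$ and put $\Phi_N(\phi)=N^{-1}\ln(Z[\phi]+e^{4\sigma N})$. Let $\mathbf1_{[\kappa,\infty)}\le\phi\le\bar\phi\le1$ be piecewise continuous. Changing $\phi$ to $\bar\phi$ in one pattern increases $N\Phi_N$ by $\ln(\bar A/A)$, where $A_0\le A\le\bar A$ are averages under a cavity measure with $k=0$. We have
\[
\ln(\bar A/A)\le\frac2\gamma\,(\bar A-A)^{\gamma/2}A_0^{-\gamma/2}.
\]
By Lemma~\ref{lem:cav}(i) and the Cauchy--Schwarz and Jensen inequalities, the mean of the right side is at most $C\,[\E(\bar A-A)]^{\gamma/2}$. Summing over patterns and using the central limit theorem,
\begin{equation}\label{cont}
0\le\E\Phi_N(\bar\phi)-\E\Phi_N(\phi)\le C\Big(\int Dz\,(\bar\phi-\phi)\Big)^{\gamma/2}+o(1).
\end{equation}
Deleting one pattern changes $N\Phi_N(\phi)$ by at most $|\ln A_0|$, which has a bounded second moment. The Efron--Stein inequality then gives $\operatorname{Var}\Phi_N(\phi)\le C/N$.

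Let $g^{[n]}(x)=-n\,e^{-1/(\kappa-x)}$ for $x<\kappa$, and $g^{[n]}(x)=0$ otherwise. Each $g^{[n]}$ is smooth and bounded with bounded derivatives, and $e^{g^{[n]}}$ decreases to $\mathbf1_{[\kappa,\infty)}$. By monotone convergence, $V_{g^{[n]}}(q)$ decreases to the value $V^\kappa(q)$ of the recursion started from
\[
g_{m-1}(x)=\ln H\big((\kappa-x)/\sqrt{1-q_{m-1}}\big).
\]
A decreasing limit commutes with the infimum over $q$. Combine Eqs.~\eqref{OAformula} and~\eqref{cont} with the variance bound, and let $N\to\infty$, then $n\to\infty$, then $\sigma\to0$. This shows that $N^{-1}\ln(1+Z(\kappa))$ converges in probability to
\begin{equation}\label{sformula}
s(\kappa)=\max\Big\{0,\ \ln2+\inf_q\big[\alpha V^\kappa(q)+\Sigma(q)\big]\Big\}.
\end{equation}

\paragraph{Properties of $s$.}
The function $g_{m-1}$ is a concave function of $x-\kappa$ with at most quadratic growth. Each step of the recursion preserves this, because a convolution of log-concave functions is log-concave~\cite{Pr}. Thus $V^\kappa(q)$ is concave in $\kappa$, and so is the infimum in Eq.~\eqref{sformula}.

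Monotonicity of $s$ is clear. Equation~\eqref{cont} for indicators of half-lines shows that $\max(4\sigma,s)$ is continuous for every $\sigma$, so $s$ is continuous. Taking $\bar\phi=1$ shows that $s(-\infty)=\ln2$. The first moment gives $s(\kappa)\le\max\{0,\ln2+\alpha\ln H(\kappa)\}<\ln2$.

Finally, suppose that $s(\kappa)=0$ at density $\alpha$, and let $\alpha'>\alpha$. W.h.p.\ there are at most $e^{o(N)}$ solutions at density $\alpha$. Each survives the additional patterns with probability $(H(\kappa)+o(1))^{(\alpha'-\alpha)N}$. So w.h.p.\ none survives, and $\alpha\ge\alpha_s(\kappa)$. \qed

\end{document}
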